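\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{leftmargin=2.2em,label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\SO{\mathsf{SO}}
\def\SE{\mathsf{SE}}
\def\G{\mathbb{G}}
\def\I{\mathbb{I}}
\def\J{\mathbb{J}}
\def\M{\mathbb{M}}
\def\tG{\tilde{\mathbb{G}}}
\def\tL{\tilde{L}}
\def\K{\mathcal{K}}
\def\EL{\operatorname{EL}}
\def\diag{\operatorname{diag}}
\def\ad{\operatorname{ad}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bPi{\boldsymbol{\Pi}}
\def\bth{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
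\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\bP{\mathbf{P}}
\def\ze{\zeta_{\rm e}}

\title{Controlled Lagrangians of Mechanical Type for a Force-Actuated Underwater Vehicle: Rigidity and a Sharp Stabilization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contreras and Ohsawa used a one-parameter family of controlled Lagrangians to stabilize the steady translation of a bottom-heavy ellipsoidal vehicle by a force at its center of buoyancy. Their range of gains is empty unless $I_2(m_1-m_2)>m^2l^2$, where $m_1>m_2$ are the sway and surge masses, $I_2$ is the roll inertia, $m$ is the mass, and $l$ is the distance between the centers of mass and buoyancy. We show that this restriction does not come from their choice of family. We find all local solutions of the matching PDEs for the vehicle among Lagrangians of degree at most two in the velocities. No symmetry is imposed, and any number of auxiliary degrees of freedom with nondegenerate inertia is allowed. Up to trivial changes, every solution is the original Lagrangian plus a term independent of the attitude. It follows that a feedback of the reduced state whose closed loop has such a Lagrangian can stabilize the motion if and only if the inequality holds; otherwise there is an unstable eigenvalue with an explicit lower bound. The same inequality decides whether the energy--momentum test can succeed when auxiliary degrees of freedom are allowed and only the symmetry along the direction of travel is kept. The vehicle is linearly controllable on both sides of the threshold, and every prolate spheroid can be ballasted so as to violate the inequality.
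\end{abstract}

\noindent\textbf{Key words.} Controlled Lagrangians; matching conditions; underwater vehicle; Euler--Poincar\'e equations; energy--momentum method

\smallskip
\noindent\textbf{AMS subject classifications.} 34H15, 37J25, 70H33, 70Q05, 93D15

\section{Introduction}
\subsection{Motivating Example}
This paper determines exactly when controlled Lagrangians of the usual mechanical type can stabilize a bottom-heavy underwater vehicle that is actuated by forces alone. The vehicle is a neutrally buoyant ellipsoid of mass $m$ in an ideal fluid, and its center of mass lies at a distance $l>0$ below its center of buoyancy. Its masses and moments of inertia along the body axes, including the contributions of the fluid, are $m_i$ and $I_i$. The third axis points up. If $m_1>m_2$, then steady translation along the second axis is unstable \cite{Le1997a}.

Contreras and Ohsawa \cite[\S5.3]{CoOh1} stabilize this motion by a force whose effect is to subtract a constant $\K$ from each $m_i$. Their stability proof requires
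\begin{equation}\label{eq:window}
  m_2<\K<\min\Bigl\{m_3,\ m_1-\frac{m^2l^2}{I_2}\Bigr\},
\end{equation}
and so it requires in particular that
\begin{equation}\label{eq:threshold}
  I_2(m_1-m_2)>m^2l^2 .
\end{equation}
They argue that this is harmless for elongated hulls with small $ml^2/I_2$. There are several reasons to suspect that it could be removed altogether:
\begin{enumerate}
\item It arises from a test that is only sufficient for stability.
\item The controlled Lagrangian is drawn from an ansatz with constant coefficients, whereas the general matching condition is a system of PDEs.
\item As we shall see, the linearized vehicle is controllable whether or not \eqref{eq:threshold} holds.
\end{enumerate}
We prove that \eqref{eq:threshold} is nevertheless necessary.

\subsection{Controlled Lagrangians}
The method of controlled Lagrangians looks for a feedback under which the closed loop is again Lagrangian, and then builds a Lyapunov function from the conserved quantities. See \cite{BlLeMa2000,BlChLeMa2001} for Euler--Lagrange systems, \cite{BlLeMa2001} for Euler--Poincar\'e systems, and \cite{CoOh1,CoOh2} for systems with advected parameters. The general matching PDEs are due to Hamberg \cite{Ha1999} and Auckly, Kapitanski, and White \cite{AuKaWh2000}; see also \cite{BlOrVa2002}.

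We work with Lagrangians \emph{of mechanical type}, meaning of degree at most two in the velocities. Their kinetic energy may be indefinite, and they may contain auxiliary degrees of freedom with nondegenerate inertia, so that the controller may be dynamic. Our results within this class are the following.
\begin{enumerate}[label=\arabic*.]
\item \emph{Rigidity} (Theorem~\ref{thm:rigidity}). If $m_1\ne m_2$, every controlled Lagrangian is locally the original one plus a term independent of the attitude, up to a constant factor, a total derivative, and a change of auxiliary coordinates.
\item \emph{Sharp threshold} (Theorem~\ref{thm:threshold}). Let $m_1>m_2$. A feedback of the reduced state with a Lagrangian closed loop can make the steady translation stable if and only if \eqref{eq:threshold} holds. For dynamic controllers that keep only the symmetry along the direction of travel, \eqref{eq:threshold} is necessary and sufficient for the energy--momentum test to be satisfiable.
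\item \emph{Example} (Section~\ref{sec:asymptotic}). A ballasted spheroid of aspect ratio two violates \eqref{eq:threshold}, although a linear feedback stabilizes it locally exponentially.
\end{enumerate}

The closest earlier result on rigidity is that of Auckly and Kapitanski \cite[\S7]{AuKa2002}. They call solutions of the above form (without auxiliary variables) \emph{basic}, and show by computer algebra that a double pendulum on a wheel, which has two unactuated degrees of freedom, admits no others. We start from the $\lambda$-equations of \cite{AuKaWh2000,AuKa2002}, as they do. Our system has three unactuated degrees of freedom, and we solve the equations by exploiting the semidirect product structure of $\SE(3)$. We also cover dynamic controllers, and we turn the classification into an exact stabilizability criterion. By contrast, with one unactuated degree of freedom, linear controllability suffices for stabilization by suitable versions of energy shaping \cite{Gh2011,Ch2014}.

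Our negative results do not conflict with the vehicle controllers of Leonard \cite{Le1997b} or Woolsey and Leonard \cite{WoLe2002}, which apply torques. Nor do they cover Lagrangians with a more general dependence on the velocities, as in \cite{FaMe2016}, or closed loops with non-variational gyroscopic forces, as in \cite{ChBlLeMaWo2002,Ch2014}.

\section{Euler--Poincar\'e Equation for the Vehicle}
\subsection{Equations of Motion}
We use the model of \cite{Le1997a,LeMa1997} with the conventions of \cite{CoOh1}. Let $(R,\bx)\in\SE(3)$ be the attitude and the position of the center of buoyancy. Write $\hat{\ba}\bb=\ba\times\bb$, and set
\[
  \hat{\bOmega}=R^T\dot R,\qquad \bv=R^T\dot\bx,\qquad \bGamma=R^T\be_3 .
\]
We abbreviate
\[
  \mu:=ml>0,\qquad \bc:=-\mu\be_3,\qquad w:=\mu\mathrm{g}>0,\qquad d:=m_1-m_2,\qquad d':=m_3-m_2,
\]
where $\mathrm g$ is the gravitational acceleration. With $\I=\diag(I_1,I_2,I_3)$ and $\M=\diag(m_1,m_2,m_3)$, the Lagrangian is
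\begin{equation}\label{eq:L}
  L=\tfrac12\bOmega\cdot\I\bOmega+\bOmega\cdot(\bc\times\bv)+\tfrac12\bv\cdot\M\bv-\mathrm{g}\,\bc\cdot\bGamma .
\end{equation}
Its kinetic energy comes from a left-invariant Riemannian metric $\G$, which sends $(\bOmega,\bv)$ to
\[
  (\bPi,\bP)=(\I\bOmega+\bc\times\bv,\ \M\bv+\bOmega\times\bc).
\]
Under a control force $\bu$, the Euler--Poincar\'e equation with advected parameter \cite{HoMaRa1998} reads
\begin{equation}\label{eq:EP}
  \dot\bPi=\bPi\times\bOmega+\bP\times\bv-\mathrm{g}\,\bc\times\bGamma,\qquad
  \dot\bP=\bP\times\bOmega+\bu,\qquad
  \dot\bGamma=\bGamma\times\bOmega .
\end{equation}
We call the first of these the \emph{torque equation}, and $\zeta=(\bOmega,\bv,\bGamma)\in\R^3\times\R^3\times\mathbb S^2$ the \emph{reduced state}. The equilibrium to be stabilized is
\[
  \ze=(\mathbf 0,\,v_0\be_2,\,\be_3),\qquad v_0\neq0 .
\]

\subsection{Left-Invariant Frame and Connection}
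For $\ba,\bb\in\R^3$, let $X_\ba$ and $Y_\bb$ be the left-invariant vector fields with $(\bOmega,\bv)=(\ba,\mathbf 0)$ and $(\mathbf 0,\bb)$, respectively. Thus $Y_\bb=(R\bb)\cdot\partial_\bx$, and
\begin{equation}\label{eq:brackets}
  [X_\ba,X_\bb]=X_{\ba\times\bb},\qquad [X_\ba,Y_\bb]=Y_{\ba\times\bb},\qquad [Y_\ba,Y_\bb]=0 .
\end{equation}
The spatial derivatives $\partial/\partial x_j$ commute with all of these fields.

Let $\eta_\ba:=\G X_\ba=(\I\ba,\ \ba\times\bc)$, and let $\nabla$ be the Levi-Civita connection of $\G$. For a left-invariant field $Z$, the Koszul formula gives
\[
  2\nabla_Z\eta_\ba=\G[Z,X_\ba]-\ad^*_Z\G X_\ba-\ad^*_{X_\ba}\G Z,
\]
where $\ad^*_{(\bOmega,\bv)}(\bPi,\bP)=(\bPi\times\bOmega+\bP\times\bv,\ \bP\times\bOmega)$. Define
\[
  \J=\diag(J_1,J_2,J_3):=\tfrac12(\operatorname{tr}\I)\,\mathrm{Id}-\I,
\]
so that $I_1=J_2+J_3$ and cyclically. Using the Jacobi identity and $\I(\bb\times\ba)=(\operatorname{tr}\I)\,\bb\times\ba-\I\bb\times\ba-\bb\times\I\ba$, we find
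\begin{equation}\label{eq:nabla}
  \nabla_{Y_\bb}\eta_\ba=\bigl(\mathbf 0,\ \tfrac12[\hat\ba,\M]\bb\bigr),\qquad
  \nabla_{X_\bb}\eta_\ba=\bigl(\J\bb\times\ba,\ (\bc\times\ba)\times\bb\bigr).
\end{equation}
The commutator $[\hat\ba,\M]$ is a symmetric matrix.

\section{Controlled Lagrangian and Matching}
In this section and in the appendix we assume $m_1\ne m_2$, with either ordering.

\subsection{Controlled Lagrangians of Mechanical Type}
\begin{definition}\label{def:CL}
Let $k\ge0$, and let $Q$ be a connected open subset of $\SE(3)\times\R^k$ with points $q=(R,\bx,z)$. A \emph{controlled Lagrangian} (of mechanical type) is a smooth function
\begin{equation}\label{eq:tL}
  \tL(q,\dot q)=\tfrac12\tG_q(\dot q,\dot q)+\tilde A_q(\dot q)-\tilde U(q),
\end{equation}
with $\tG$ a symmetric tensor and $\tilde A$ a one-form, such that
\begin{enumerate}
\item $\tG$ and its restriction to the $z$-directions are nondegenerate;
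\item every solution of the Euler--Lagrange equations of $\tL$ satisfies the torque equation.
\end{enumerate}
\end{definition}
The second equation of \eqref{eq:EP} then defines $\bu$ as a function of $(q,\dot q)$, and $(z,\dot z)$ is the internal state of the controller.

\begin{remark}
Some condition on the $z$-directions is needed for the definition to have content. Any system $\ddot r=F(r,\dot r)$ is part of the Euler--Lagrange equations of Bateman's Lagrangian $-\dot z\cdot\dot r-z\cdot F$ \cite{Ba1931}, in which $z$ is a multiplier with no inertia of its own.
\end{remark}

\subsection{Matching Condition}
Let $\pi\colon Q\to\SE(3)$ be the projection. We pull $L$ and $\eta_\ba$ back by $\pi$, and give $X_\ba$ and $Y_\bb$ zero $z$-components. Write $\EL(L)=\frac{d}{dt}\frac{\partial L}{\partial\dot q}-\frac{\partial L}{\partial q}$. The torque equation says that $\langle\EL(L),X_\ba\rangle=0$ for all $\ba$.

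Following \cite{AuKaWh2000}, we associate with a controlled Lagrangian the vector fields
\[
  \lambda_\ba:=\tG^{-1}\eta_\ba=X_{N\ba}+Y_{B\ba}+(\text{$z$-components}),
\]
where $N$ and $B$ are $3\times3$ matrix functions on $Q$. Then
\begin{equation}\label{eq:matching}
  \langle\EL(\tL),\lambda_\ba\rangle=\langle\EL(L),X_\ba\rangle
\end{equation}
along every curve in $Q$. Indeed, the accelerations cancel in the difference of the two sides, which is therefore a function of $(q,\dot q)$. This function vanishes because a solution of $\EL(\tL)=0$ passes through each $(q,\dot q)$.

Let $\tilde\nabla$ be the Levi-Civita connection of $\tG$, and put $\bar q=\pi(q)$. The part of \eqref{eq:matching} that has degree two under a rescaling of time is $\eta_\ba(\tilde\nabla_{\dot q}\dot q)=\eta_\ba(\nabla_{\dot{\bar q}}\dot{\bar q})$. Subtracting both sides from $\frac{d}{dt}\eta_\ba(\dot q)$ shows that $\tilde\nabla\eta_\ba$ and $\pi^*\nabla\eta_\ba$ have the same symmetric part. Their skew parts are both given by the exterior derivative of $\eta_\ba$. Hence
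\begin{equation}\label{eq:same-nabla}
  \tilde\nabla\eta_\ba=\pi^*\nabla\eta_\ba .
\end{equation}

Now consider the following quadratic form in $\ba$, whose coefficients are functions on $Q$:
\[
  f:=\tG^{-1}(\eta_\ba,\eta_\ba)=\ba\cdot\nu\ba,\qquad \nu=\nu^T=\I N+\hat\bc B .
\]
By \eqref{eq:same-nabla}, $Zf=2\langle\nabla_{\pi_*Z}\eta_\ba,\pi_*\lambda_\ba\rangle$ for every tangent vector $Z$. So $\partial_zf=0$, and \eqref{eq:nabla} together with $N=\I^{-1}(\nu-\hat\bc B)$ yields the \emph{$\lambda$-equations}
\begin{align}
  Y_\bb f&=\bb\cdot[\hat\ba,\M]B\ba, \label{eq:T}\\
  D_\bb f&=T_\bb[B], \label{eq:R}
\end{align}
where
\begin{align*}
  D_\bb f&:=X_\bb f-\I^{-1}(\J\bb\times\ba)\cdot\partial_\ba f,\\
  T_\bb[B]&:=2B\ba\cdot\bigl((\bc\times\ba)\times\bb\bigr)-2(\bc\times B\ba)\cdot\I^{-1}(\J\bb\times\ba).
\end{align*}
For each fixed $z$, these form a linear system of PDEs for $(\nu,B)$ on an open subset of $\SE(3)$, with constant coefficients in the left-invariant frame.

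\subsection{General Solution}
\begin{proposition}\label{prop:lambda}
On a connected open subset of $\SE(3)$, every smooth solution of \eqref{eq:T} and \eqref{eq:R} has $B=0$ and $\nu=\varkappa\I$ for a constant $\varkappa$.
\end{proposition}
\begin{proof}
It suffices to work on the product of a connected open subset of $\SO(3)$ and a ball. By Lemma~\ref{lem:polynomial} in the appendix, $f$ is a polynomial in $\bx$ of some degree $n$. If $f$ is independent of $\bx$, the claim is Lemma~\ref{lem:invariant}.

Suppose that $n\ge1$. The operators $\partial/\partial x_j$ map solutions to solutions, so after applying $n-1$ of them we may assume $n=1$. Lemma~\ref{lem:invariant} then gives $\partial\nu/\partial x_j=\varkappa_j\I$ with a constant vector $\boldsymbol\varkappa\neq\mathbf 0$. On the other hand, \eqref{eq:T} with $\ba=\bb=\be_i$ reads $Y_{\be_i}\nu_{ii}=0$. Thus $R\be_i\cdot\boldsymbol\varkappa=0$ for $i=1,2,3$, a contradiction.
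\end{proof}

Let us return to $\tL$. Proposition~\ref{prop:lambda} and $\partial_zf=0$ show that $\pi_*\lambda_\ba=\varkappa X_\ba$ with $\varkappa$ constant on $Q$. If $\varkappa$ were zero, $\lambda_\ba$ would be a $z$-direction that is $\tG$-orthogonal to all $z$-directions. It would then vanish by Definition~\ref{def:CL}(i), which is impossible for $\ba\ne\mathbf0$. So we may replace $\tL$ by $\varkappa\tL$ and assume that
\begin{equation}\label{eq:normalized}
  \pi_*\lambda_\ba=X_\ba .
\end{equation}
We then call $\tL$ \emph{normalized}.

The symmetric part of \eqref{eq:same-nabla} states that the Lie derivatives satisfy $\mathcal L_{\lambda_\ba}\tG=\pi^*\mathcal L_{X_\ba}\G$. Differentiating $\tG\lambda_\bb=\pi^*(\G X_\bb)$ along $\lambda_\ba$ and using \eqref{eq:normalized}, we obtain $\tG[\lambda_\ba,\lambda_\bb]=\eta_{\ba\times\bb}$, that is, $[\lambda_\ba,\lambda_\bb]=\lambda_{\ba\times\bb}$. The fields $\lambda_\ba$ are therefore tangent to a three-dimensional foliation. Its leaves are transverse to each slice $\{R=R_0\}$, and $\bx$ is constant on them. Near such a slice, take as new auxiliary coordinates the value of $z$ at the point where the leaf meets the slice. In these coordinates $\lambda_\ba=X_\ba$, and \eqref{eq:matching} becomes
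\[
  \langle\EL(\tL-L),X_\ba\rangle=0 .
\]

Write $\tL-L=\frac12g(\dot q,\dot q)+A(\dot q)-V$ and separate the terms of this identity. The acceleration terms give $g(X_\ba,\cdot)=0$. The terms quadratic in $\dot q$ and those free of $\dot q$ then show that $g$ and $V$ do not depend on $R$. The linear terms give $\mathrm dA(X_\ba,\cdot)=0$, so $\mathrm dA$ is a closed form in $(\bx,z)$ alone. Locally, $A$ is thus a one-form in $(\bx,z)$ plus an exact form. We have proved the following:

\begin{theorem}[Rigidity of matching]\label{thm:rigidity}
Suppose that $m_1\ne m_2$, and let $\tL$ be a controlled Lagrangian as in Definition~\ref{def:CL}, with any $k\ge0$. Then there is a constant $\varkappa\ne0$ such that $\varkappa\tL$ is normalized. Near each point of $Q$, after a change of auxiliary coordinates $z\mapsto z'(R,\bx,z)$,
\begin{equation}\label{eq:basic}
  \varkappa\tL=L+F(\bx,z',\dot\bx,\dot z')+(\text{a total derivative}),
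\end{equation}
where $F$ has degree at most two in the velocities.
\end{theorem}

\begin{remark}
Conversely, any such Lagrangian that satisfies Definition~\ref{def:CL}(i) is a controlled Lagrangian, since $F$ does not enter the torque equation. In physical terms, all that the controller can do is imitate a second mechanical system, possibly of negative mass, attached to the center of buoyancy by a ball joint.
\end{remark}

\begin{remark}
The conclusion fails when $\M=\bar m\,\mathrm{Id}$, as for the heavy top on a movable base in \cite{CoOh1}. With $\varrho=\bar m-\K\neq0$, we have in that case
\[
  L-\tfrac{\K}{2}\|\dot\bx\|^2=\tfrac{\varrho}{2}\bigl\|\tfrac{d}{dt}(\bx+R\bc/\varrho)\bigr\|^2
  +\Bigl(\tfrac12\bOmega\cdot\I\bOmega-\tfrac{1}{2\varrho}\|\bOmega\times\bc\|^2-\mathrm g\,\bc\cdot\bGamma\Bigr).
\]
Multiplying the two summands by different nonzero constants leaves the motion unchanged and destroys the form \eqref{eq:basic}. This splitting is what lies behind the additional energy-like invariant in \cite[\S5.2]{CoOh1}.
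\end{remark}

\section{Stability Analysis}
From now on $d=m_1-m_2>0$. Note that \eqref{eq:threshold} reads $I_2d>\mu^2$.

\subsection{Feedback of the Reduced State}
A smooth feedback $\bu(\zeta)$, defined near $\ze$ and vanishing there, gives a closed loop on an open subset of $T\SE(3)$. We call it a \emph{Lagrangian feedback} if, near the state $(R,\bx,\bOmega,\bv)=(\mathrm{Id},\mathbf0,\mathbf0,v_0\be_2)$, this closed loop is the Euler--Lagrange flow of a Lagrangian \eqref{eq:tL} with $k=0$ and nondegenerate $\tG$. No symmetry of $\tL$ is assumed. Its accelerations are polynomial in the velocities, so the torque equation holds for all velocities, and $\tL$ is a controlled Lagrangian near $(\mathrm{Id},\mathbf0)$.

For example, consider
\begin{equation}\label{eq:LKK}
  L_{\K,\K'}:=L-\tfrac12\K(\dot x_1^2+\dot x_2^2)-\tfrac12\K'\dot x_3^2,
\end{equation}
and put $\rho_1=m_1-\K$, $\rho_2=m_2-\K$, and $\rho_3=m_3-\K'$. This Lagrangian is nondegenerate at $R=\mathrm{Id}$ if and only if
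\begin{equation}\label{eq:nondeg}
  (I_2\rho_1-\mu^2)(I_1\rho_2-\mu^2)\rho_3\neq0 .
\end{equation}
In that case, eliminating $\dot\bv$ from
\begin{equation}\label{eq:uKK}
  \bu=\bigl(\K\,\mathrm{Id}+(\K'-\K)\bGamma\bGamma^T\bigr)(\dot\bv+\bOmega\times\bv)
\end{equation}
gives a Lagrangian feedback. The control of \cite{CoOh1} is the case $\K'=\K$.

\begin{proposition}[Classification of Lagrangian feedbacks]\label{prop:classification}
Every Lagrangian feedback is given near $\ze$ by \eqref{eq:uKK}, for some $\K,\K'$ satisfying \eqref{eq:nondeg}.
\end{proposition}
\begin{proof}
We first show that the closed loop determines $\EL(\tL)$ if $\tL$ is normalized. The part of the acceleration that is quadratic in the velocities determines $\tilde\nabla$. Since $k=0$, \eqref{eq:normalized} and \eqref{eq:same-nabla} give
\[
  \tG^{-1}\eta_\ba=X_\ba,\qquad \tG^{-1}\nabla_{Y_\bb}\eta_\ba=\tilde\nabla_{Y_\bb}X_\ba .
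\]
The covectors on the left span the cotangent space. This follows from \eqref{eq:nabla}, because $[\hat\be_3,\M]$ has range $\operatorname{span}\{\be_1,\be_2\}$, while $[\hat\be_1,\M]\be_2=(m_2-m_3)\be_3$ and $[\hat\be_2,\M]\be_1=(m_3-m_1)\be_3$ are not both zero. So $\tG$ is determined, and with it $\EL(\tL)$.

Translations and rotations about the vertical preserve $L$, the closed loop, and the normalization. Those close to the identity therefore preserve $\EL(\tL)$, and hence $\EL(F)$, where $F(\bx,\dot\bx)$ is as in \eqref{eq:basic}. Invariance under translations gives $\EL(F)=g\ddot\bx+\bb\times\dot\bx+\ba$ with constant $g$, $\bb$, and $\ba$. Invariance under rotations gives $g=-\diag(\K,\K,\K')$ and makes $\ba$ and $\bb$ vertical. Finally, the steady motion solves both $\EL(L)=0$ and $\EL(\tL)=0$. Thus $v_0\bb\times\be_2+\ba=\mathbf0$, and so $\ba=\bb=\mathbf0$.
\end{proof}

We shall need the linearization at $\ze$ of the equations in \eqref{eq:EP} that do not contain $\bu$:
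\begin{equation}\label{eq:lin}
\begin{gathered}
  I_1\dot\Omega_1+\mu\dot v_2=-d'v_0v_3-w\Gamma_2,\qquad \dot\Gamma_2=\Omega_1,\\
  I_2\dot\Omega_2-\mu\dot v_1=-\mu v_0\Omega_3+w\Gamma_1,\qquad I_3\dot\Omega_3=dv_0v_1,\qquad \dot\Gamma_1=-\Omega_2 .
\end{gathered}
\end{equation}

\begin{proposition}[Lower bound on the growth rate]\label{prop:instability}
Suppose that $I_2d\le\mu^2$. Under any Lagrangian feedback, the linearization at $\ze$ has a real eigenvalue strictly greater than
\[
  s_0:=\left(\frac{w\,d\,v_0^2\,(\mu^2-I_2d)}{I_2^2d^2v_0^2+I_3\mu^2w}\right)^{1/2}\ge0 .
\]
In particular, $\ze$ is unstable.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:classification}, the first component of the equation for $\bP$ linearizes to $\rho_1\dot v_1-\mu\dot\Omega_2=\rho_2v_0\Omega_3$. Together with the second line of \eqref{eq:lin}, this is a closed system for the lateral variables $(\Gamma_1,v_1,\Omega_2,\Omega_3)$. For solutions proportional to $e^{st}$, eliminating $\Omega_2$ leaves
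\begin{equation}\label{eq:lateral}
  \begin{bmatrix} I_2s^2+w&\mu s&-\mu v_0\\ 0&dv_0&-I_3s\\ \mu s^2&\rho_1s&-\rho_2v_0\end{bmatrix}
  \begin{bmatrix}\Gamma_1\\ v_1\\ \Omega_3\end{bmatrix}=0 .
\end{equation}
The determinant is $(I_2s^2+w)(I_3\rho_1s^2-d\rho_2v_0^2)-\mu^2s^2(I_3s^2-dv_0^2)$. Since $\rho_2=\rho_1-d$, it equals
\begin{equation}\label{eq:Delta}
  \Delta(s)=\Bigl(\rho_1-\frac{\mu^2}{I_2}\Bigr)(I_2s^2+w)(I_3s^2-dv_0^2)+C\,(s^2-s_0^2),
\end{equation}
where $C=(I_2^2d^2v_0^2+I_3\mu^2w)/I_2>0$.

Let $s_*=(dv_0^2/I_3)^{1/2}$. Then $s_0<s_*$, so $\Delta(s_*)>0$. By \eqref{eq:nondeg}, $\rho_1\ne\mu^2/I_2$. If $\rho_1>\mu^2/I_2$, then $\Delta(s_0)<0$ and there is a root in $(s_0,s_*)$. If $\rho_1<\mu^2/I_2$, then $\Delta(s)\to-\infty$ as $s\to\infty$ and there is a root in $(s_*,\infty)$.
\end{proof}

The bound is optimal for the lateral dynamics. As $\rho_1$ decreases to $\mu^2/I_2$, two roots of \eqref{eq:Delta} tend to $\pm s_0$ and the other two are imaginary.

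\subsection{The Energy--Momentum Method}
We now let the controller depend on heading, depth, and cross-track position, and let it have internal states. Say that a controlled Lagrangian \emph{admits the steady motion} if $Q$ and $\EL(\tL)$ are invariant under translations of $\bx$ along $\be_2$, and $q_{\rm e}(t)=(\mathrm{Id},v_0t\be_2,z_{\rm e})$ is a solution for some constant $z_{\rm e}$.

Use the moving coordinates $y=(\bth,\bxi,z-z_{\rm e})$ defined by $R=\exp\hat\bth$ and $\bx=v_0t\be_2+\bxi$. The linearization of $\EL(\tL)=0$ along $q_{\rm e}$ has constant coefficients and is formally self-adjoint. It therefore has the form
\begin{equation}\label{eq:Jacobi}
  \mathsf M\ddot y+\mathsf B\dot y+\mathsf Sy=0,
\end{equation}
with $\mathsf M$ and $\mathsf S$ symmetric and $\mathsf B$ skew. On its space of solutions we have the energy and the symplectic form
\[
  H(y)=\tfrac12(\dot y\cdot\mathsf M\dot y+y\cdot\mathsf Sy),\qquad
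  \omega(y,y')=y\cdot(\mathsf M\dot y'+\mathsf By')-\dot y\cdot\mathsf My',
\]
both independent of time. The variation of the reduced state along $y$ is
\begin{equation}\label{eq:dzeta}
  \delta\zeta=(\dot\bth,\ \dot\bxi-v_0\bth\times\be_2,\ \be_3\times\bth).
\end{equation}
Let $\mathcal N$ be the space of solutions with $\delta\zeta\equiv0$, and let $\mathcal N^\omega$ be its $\omega$-orthogonal complement.

\begin{definition}\label{def:formal}
The steady motion is \emph{formally stable} for $\tL$ if $H$ is everywhere positive, or everywhere negative, on $\mathcal N^\omega\setminus\mathcal N$.
\end{definition}

\begin{remark}
The usual second-variation tests imply this condition. Suppose $\tL$ is invariant under a group that contains the translations along $\be_2$ and acts on $(R,\bx)$ by rigid motions preserving $\be_3$. Let $E$ be the energy and $p_2$ the momentum along $\be_2$, so that $H$ is the quadratic part of $E-v_0p_2$. The group directions lie in $\mathcal N$, and hence the kernel of the linearized momentum map contains $\mathcal N^\omega$. The energy--momentum test \cite{SiLeMa1991,LeMa1997} requires $H$ to be definite on that kernel modulo group directions, which implies Definition~\ref{def:formal}.

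The same holds for the energy--Casimir test applied to the vehicle in \cite{CoOh1}. On $\|\bGamma\|=1$ the Casimirs are functions of the spatial linear momentum $\bp$, and the Hessian in that test restricts to $2H$ on $\{\delta\bp=\mathbf0\}\supset\mathcal N^\omega$.
\end{remark}

Let us compute the quadratic part of $L$ in the moving coordinates. We have $\bOmega\cdot(\bc\times\bv)=\dot\bx\cdot\frac{d}{dt}(R\bc)$ and $\bv\cdot\M\bv=m_2\|\dot\bx\|^2+dv_1^2+d'v_3^2$. Using \eqref{eq:dzeta} and dropping total derivatives, we get
\begin{equation}\label{eq:L2}
  L_2=\tfrac12\dot\bth\cdot\I\dot\bth+\mu(\dot\theta_1\dot\xi_2-\dot\theta_2\dot\xi_1)+\tfrac12\dot\bxi\cdot\M\dot\bxi
  +v_0(d\,\theta_3\dot\xi_1-d'\theta_1\dot\xi_3)-\tfrac12\bth\cdot S\bth,
\end{equation}
where $S:=\diag(w-d'v_0^2,\ w,\ -dv_0^2)$.

\begin{proposition}[Obstruction for dynamic and symmetry-breaking controllers]\label{prop:obstruction}
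If $I_2d\le\mu^2$, then the steady motion is not formally stable for any controlled Lagrangian that admits it, whatever the value of $k$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:rigidity} we may assume that $\tL$ is normalized. Then the value $\bar\ba$ of $\lambda_\ba$ at $q_{\rm e}(0)$ has the form $(\ba,\mathbf0,*)$. Both $\EL(\tL)$ and $\EL(L)$ vanish along $q_{\rm e}$. Linearizing \eqref{eq:matching} therefore shows that $\bar\ba\cdot(\mathsf M\ddot y+\mathsf B\dot y+\mathsf Sy)$ is the product of $\ba$ with the $\bth$-component of $\EL(L_2)$. Comparing coefficients,
\begin{equation}\label{eq:columns}
  \mathsf M\bar\ba=(\I\ba,\ \ba\times\bc,\ 0),\qquad
  \mathsf B\bar\ba=\bigl(\mathbf0,\ v_0(da_3,0,-d'a_1),\ 0\bigr),\qquad
  \mathsf S\bar\ba=(S\ba,\ \mathbf0,\ 0).
\end{equation}
Let $y_{\ba,\bb}$ be the solution of \eqref{eq:Jacobi} with $y(0)=\bar\ba$ and $\dot y(0)=\bar\bb$. Its energy does not depend on the controller:
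\[
  2H(y_{\ba,\bb})=\bb\cdot\I\bb+\ba\cdot S\ba .
\]
If $y\in\mathcal N$, then \eqref{eq:dzeta} gives $\bth=\psi\be_3$ with $\psi$ constant, and $\dot\bxi=-v_0\psi\be_1$. Hence, by \eqref{eq:columns},
\[
  \omega(y,y_{\ba,\bb})=\psi\,(I_3b_3-\mu v_0a_2)+\bxi(0)\cdot(dv_0a_3-\mu b_2,\ \mu b_1,\ -d'v_0a_1).
\]
This vanishes for all $y\in\mathcal N$ when $(\ba,\bb)$ is either $(I_3\be_2,\ \mu v_0\be_3)$ or $(\mu\be_3,\ dv_0\be_2)$. Since $\dot\bth(0)=\bb\ne\mathbf0$, both solutions lie in $\mathcal N^\omega\setminus\mathcal N$. Their values of $2H$ are, respectively,
\[
  I_3\mu^2v_0^2+I_3^2w>0\qquad\text{and}\qquad dv_0^2\,(I_2d-\mu^2)\le0 . \qedhere
\]
\end{proof}

\subsection{The Threshold}
The converse is essentially the stability result of \cite{CoOh1}. The second gain $\K'$ serves only to remove the requirement $\K<m_3$ from \eqref{eq:window}.

\begin{proposition}[Stabilization above the threshold]\label{prop:sufficiency}
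Suppose that $I_2d>\mu^2$. Choose $\K$ with $m_2<\K<m_1-\mu^2/I_2$, and $\K'$ with $\rho_3>0$ and $d'(d'-\rho_3)\ge0$. Then the steady motion is formally stable for $L_{\K,\K'}$, and $\ze$ is Lyapunov stable under \eqref{eq:uKK}.
\end{proposition}
\begin{proof}
Such a $\K'$ exists, since any small $\rho_3>0$ will do. We have $\mu^2/I_2<\rho_1<d$ and $\rho_2<0$, so \eqref{eq:nondeg} holds. The quadratic part of $L_{\K,\K'}$ is \eqref{eq:L2} with $\M$ replaced by $\diag(\rho_1,\rho_2,\rho_3)$ and with $d,d'$ unchanged. The conserved momentum $\bp=\partial L_{\K,\K'}/\partial\dot\bx$ has the variation
\[
  \delta\bp=(\rho_1\dot\xi_1-\mu\dot\theta_2+dv_0\theta_3,\ \ \rho_2\dot\xi_2+\mu\dot\theta_1,\ \ \rho_3\dot\xi_3-d'v_0\theta_1).
\]
Using $\delta\bp=\mathbf0$ to eliminate $\dot\bxi$, we find
\begin{align*}
  2H={}&\Bigl(I_1-\frac{\mu^2}{\rho_2}\Bigr)\dot\theta_1^2+\Bigl(I_2-\frac{\mu^2}{\rho_1}\Bigr)\dot\theta_2^2+I_3\dot\theta_3^2\\
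  &+\Bigl(w+\frac{d'(d'-\rho_3)}{\rho_3}v_0^2\Bigr)\theta_1^2+w\theta_2^2+\frac{d(d-\rho_1)}{\rho_1}v_0^2\theta_3^2,
\end{align*}
and all six coefficients are positive. So $H>0$ on $\{\delta\bp=\mathbf0\}$, except at the constant translations. These belong to $\mathcal N$, which also gives $\mathcal N^\omega\subset\{\delta\bp=\mathbf0\}$. This proves formal stability.

Let $\bp_{\rm e}$ be the momentum of the steady motion. The invariant $E-v_0p_2+\sigma\|\bp-\bp_{\rm e}\|^2$ is a function of $(R,\bOmega,\dot\bx)$ with a critical point at $(\mathrm{Id},\mathbf0,v_0\be_2)$. Its quadratic part $H+\sigma\|\delta\bp\|^2$ is positive definite for large $\sigma$, so that point is Lyapunov stable. The map $(R,\bOmega,\dot\bx)\mapsto\zeta$ is continuous and open, and hence $\ze$ is stable too.
\end{proof}

Propositions~\ref{prop:instability}, \ref{prop:obstruction}, and \ref{prop:sufficiency} together give our main result:

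\begin{theorem}[Sharp threshold]\label{thm:threshold}
For the vehicle \eqref{eq:EP} with $m_1>m_2$, $l>0$, and $v_0\ne0$, the following are equivalent:
\begin{enumerate}
\item $I_2(m_1-m_2)>m^2l^2$.
\item Some Lagrangian feedback makes $\ze$ Lyapunov stable.
\item Under some Lagrangian feedback, the linearization at $\ze$ has no eigenvalue with positive real part.
\item The steady motion is formally stable for some controlled Lagrangian of mechanical type that admits it, with some number $k\ge0$ of auxiliary degrees of freedom.
\end{enumerate}
\end{theorem}

\begin{remark}
For the larger class in (iv), failure of formal stability cannot be strengthened to exponential instability. Let $I_2d\le\mu^2$ and $k=1$, and take
\[
  \tL=L-\tfrac12\textstyle\sum_i(m_i-\rho_i)\dot x_i^2+\tfrac{\varepsilon}{2}(\dot z^2-\beta z^2)+\gamma z\dot x_1,\qquad\varepsilon=\pm1,
\]
with independent parameters $\rho_i$. Choose $\rho_2<0$, and $\rho_3$ as in Proposition~\ref{prop:sufficiency}. Then the variables $(\theta_1,\xi_2,\xi_3)$ decouple and have their spectrum on the imaginary axis. By \eqref{eq:L2}, the other nonzero eigenvalues are roots of
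\[
  \Bigl(\bigl(\rho_1-\tfrac{\mu^2}{I_2}\bigr)(s^2+\beta)+\varepsilon\gamma^2\Bigr)(I_2s^2+w)(I_3s^2-dv_0^2)+C(s^2+\beta)(s^2-s_0^2).
\]
Since $s^2-s_0^2$ is coprime to $(I_2s^2+w)(I_3s^2-dv_0^2)$, an open dense set of cubics in $s^2$ arises in this way, up to a factor. Some of these have three negative roots. We do not know whether such a controller can achieve Lyapunov stability.
\end{remark}

\section{Asymptotic Stabilization below the Threshold}\label{sec:asymptotic}
\subsection{Stabilization by Linear Feedback}
The threshold disappears once the closed loop is no longer required to be Lagrangian.

\begin{proposition}[Linear controllability]\label{prop:controllable}
For all $m_1>m_2$, $l>0$, and $v_0\ne0$, the linearization of \eqref{eq:EP} at $\ze$ is controllable. Hence a linear feedback of the reduced state makes $\ze$ locally exponentially stable.
\end{proposition}
\begin{proof}
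The three equations for $\bP$ have independent inputs. By the Hautus test \cite{So1998}, it is therefore enough that the five equations \eqref{eq:lin}, with $d/dt$ replaced by $s$, be linearly independent for every $s\in\mathbb C$. Two of them eliminate $\Omega_1$ and $\Omega_2$. One of the others becomes the row $(I_1s^2+w,\ \mu s,\ d'v_0)$ acting on $(\Gamma_2,v_2,v_3)$, which never vanishes. The last two are the first two rows of \eqref{eq:lateral}, which act on different variables. They have the minors $dv_0(I_2s^2+w)$ and $\mu(dv_0^2-I_3s^2)$, and these have no common zero.
\end{proof}

\subsection{A Ballasted Spheroid}
Consider a prolate spheroid of eccentricity $e$ whose symmetry axis is the second body axis. The classical added-mass formulas \cite[Arts.~114--115]{La1932} and neutral buoyancy give
\[
  m_1=m_3=m\Bigl(1+\frac{2-\alpha_0}{2+\alpha_0}\Bigr),\qquad
  m_2=m\Bigl(1+\frac{\alpha_0}{2-\alpha_0}\Bigr),\qquad
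  \alpha_0=\frac{2(1-e^2)}{e^3}(\operatorname{artanh}e-e),
\]
with $0<\alpha_0<2/3$. The fluid does not contribute to $I_2$. Thus $0<m_1-m_2<m$ for every aspect ratio.

Let $r$ be the equatorial radius. Place a fraction $\phi<1$ of the mass at a point a distance $h<r$ below the center, and spread the rest uniformly through the spheroid. Then
\[
  \frac{m^2l^2}{I_2}=\frac{\phi^2h^2}{\frac25(1-\phi)r^2+\phi h^2}\,m\ \longrightarrow\ m\qquad\text{as }\phi\to1 .
\]
So every prolate spheroid violates \eqref{eq:threshold} once its ballast is concentrated enough.

As a numerical example, take the semi-axes $(r,2r,r)$, $\phi=3/4$, and $h=4r/5$. Then $\alpha_0\simeq0.347$, and
\[
  m_1-m_2\simeq0.494\,m<\frac{18}{29}\,m=\frac{m^2l^2}{I_2}.
\]
At every nonzero speed, this vehicle is locally exponentially stabilizable by Proposition~\ref{prop:controllable}, while (ii)--(iv) of Theorem~\ref{thm:threshold} all fail. The inequality is strict, so the same is true for all nearby values of the parameters.

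\appendix
\section{Some Lemmas on the $\lambda$-Equations}
Throughout this appendix, $(\nu,B)$ is a smooth solution of \eqref{eq:T} and \eqref{eq:R} on the product of a connected open subset of $\SO(3)$ and a ball in $\R^3$. Put $Y_i=Y_{\be_i}$, $(\beta_1,\beta_2,\beta_3)=B\ba$, and $(d_1,d_2,d_3)=(m_2-m_3,\,m_3-m_1,\,m_1-m_2)$. Then \eqref{eq:T} reads
\begin{equation}\label{eq:Tcomp}
\begin{aligned}
  Y_1f&=d_3a_3\beta_2+d_2a_2\beta_3,\\
  Y_2f&=d_3a_3\beta_1+d_1a_1\beta_3,\\
  Y_3f&=d_2a_2\beta_1+d_1a_1\beta_2 .
\end{aligned}
\end{equation}
A quarter turn of the body frame about its third axis exchanges $m_1$ and $m_2$. Since $m_1\ne m_2$, only two cases need to be considered:
\begin{itemize}
\item Case 1: the $m_i$ are distinct. Then $\det[\hat\ba,\M]=2d_1d_2d_3a_1a_2a_3\not\equiv0$, so the right-hand sides of \eqref{eq:Tcomp} vanish for all $\ba$ only if $B=0$.
\item Case 2: $m_3=m_1$. Then $d_2=0$ and $d_1=-d_3\ne0$, so they vanish for all $\ba$ only if $\beta_2=0$ and $a_3\beta_1=a_1\beta_3$. This means that $B$ is a multiple of $B_0:=\diag(1,0,1)$.
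\end{itemize}
Using $I_2=J_1+J_3$, we also find
\begin{equation}\label{eq:TB0}
  T_\bb[B_0]=-2\mu\Bigl(-\frac{J_3}{I_2}b_1a_1a_3-b_2a_2a_3+\frac{J_1}{I_2}b_3a_1^2\Bigr).
\end{equation}

\begin{lemma}\label{lem:invariant}
If $f$ is independent of $\bx$, then $B=0$ and $\nu=\varkappa\I$ for a constant $\varkappa$.
\end{lemma}
\begin{proof}
By \eqref{eq:Tcomp}, $B=\kappa B_0$ for a function $\kappa$, which is zero in Case~1. Introduce the variables $\alpha_i=\sqrt{I_i}\,a_i$ and the operators
\[
  Z_1=\sqrt{I_2I_3}\,X_{\be_1},\qquad
  \Lambda_1=\alpha_2\partial_{\alpha_3}-\alpha_3\partial_{\alpha_2},\qquad
  \mathcal D_1=\sqrt{I_2I_3}\,D_{\be_1}=Z_1-J_1\Lambda_1,
\]
together with their cyclic permutations. With $h=-2\mu\kappa/\sqrt{I_1I_2}$, equations \eqref{eq:R} and \eqref{eq:TB0} become
\[
  \mathcal D_if=h\,t_i,\qquad (t_1,t_2,t_3)=(-J_3\alpha_1\alpha_3,\ -I_1\alpha_2\alpha_3,\ J_1\alpha_1^2).
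\]
Let $\Sigma=J_1J_2+J_2J_3+J_3J_1$. From $[Z_1,Z_2]=I_3Z_3$ and $[\Lambda_1,\Lambda_2]=-\Lambda_3$ we obtain
\begin{equation}\label{eq:curvature}
  [\mathcal D_1,\mathcal D_2]-I_3\mathcal D_3=r_3\Lambda_3,\qquad r_3:=\Sigma-2J_1J_2,
\end{equation}
and cyclically. Applying this to $f$ gives
\[
  r_3\Lambda_3f=(Z_1h)t_2-(Z_2h)t_1
  +h\bigl(J_1I_1(\alpha_2^2-\alpha_3^2)-J_2J_3(\alpha_3^2-\alpha_1^2)-I_3J_1\alpha_1^2\bigr).
\]
As a quadratic form in $\alpha$, the left-hand side is traceless and has no $\alpha_3^2$ term. Therefore $hJ_1=0$ and $h\Sigma=0$. But $J_1$ and $\Sigma$ cannot both vanish, since $J_1=0$ implies $\Sigma=J_2J_3=I_3I_2>0$. Hence $h=0$ and $B=0$.

Now \eqref{eq:curvature} gives $r_i\Lambda_if=0$ for each $i$. At most one $r_i$ is zero. For example, if $r_1=r_2=0$, then $2J_1J_2=r_1+r_2=0$. But $J_1=0$ gives $r_2=\Sigma>0$, and likewise $J_2=0$ gives $r_1>0$. So two of the $\Lambda_i$ annihilate $f$, and so does the third, which is their commutator up to sign. It follows that $f=\varkappa\|\alpha\|^2=\varkappa\,\ba\cdot\I\ba$ for a function $\varkappa(R)$, and $\mathcal D_if=0$ shows that $\varkappa$ is constant.
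\end{proof}

The next proof uses a local form of a familiar idea from the representation theory of semidirect products, namely that the spectrum of the translations is invariant under rotations.

\begin{lemma}\label{lem:polynomial}
All $\bx$-derivatives of $f$ of sufficiently high order vanish identically.
\end{lemma}
\begin{proof}
The $Y_i$ commute, so
\[
  \mathcal I:=\{p\in\R[y_1,y_2,y_3]\mid p(Y)f=0\}
\]
is an ideal. For fixed $R$, the $Y_i$ are the derivatives along an orthonormal basis of $\R^3$. It therefore suffices to show that $\mathcal I$ contains a power of each $y_i$.

By \eqref{eq:brackets}, $[X_\bb,p(Y)]=(\delta_\bb p)(Y)$, where $\delta_\bb$ is the infinitesimal rotation with $\delta_\bb(\mathbf n\cdot y)=(\bb\times\mathbf n)\cdot y$. Let $p\in\mathcal I$. Applying $p(Y)$ to \eqref{eq:Tcomp} shows that $p(Y)B=0$ in Case~1, and that $p(Y)B=\kappa_pB_0$ for some function $\kappa_p$ in Case~2. Applying $p(Y)$ to \eqref{eq:R} gives
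\begin{equation}\label{eq:rotate}
  (\delta_\bb p)(Y)f=-T_\bb[p(Y)B].
\end{equation}

\emph{Case 1.} By \eqref{eq:rotate}, $\mathcal I$ is invariant under every $\delta_\bb$. Its elements of bounded degree form finite-dimensional spaces, so $\mathcal I$ is invariant under $\SO(3)$.

On the plane $a_3=0$, \eqref{eq:Tcomp} gives $d_1a_1Y_1f=d_2a_2Y_2f$, that is,
\[
  Y_1\nu_{11}=0,\qquad 2d_1Y_1\nu_{12}=d_2Y_2\nu_{11},\qquad d_1Y_1\nu_{22}=2d_2Y_2\nu_{12},\qquad Y_2\nu_{22}=0 .
\]
These equations and their cyclic permutations imply that $Y_i\nu_{ii}=Y_i^2\nu_{ij}=Y_j^3\nu_{ii}=0$ for $i\ne j$. Every entry of $\nu$ is thus annihilated by $Y_1^3$ or by $Y_2^3$, and so $(y_1y_2)^3\in\mathcal I$. By rotation invariance, the radical of $\mathcal I$ contains $y_iy_j$ and $y_i^2-y_j^2$ for all $i\ne j$. It then contains $y_i^3=y_i(y_i^2-y_j^2)+y_j(y_iy_j)$, as required.

\emph{Case 2.} Let $\mathcal P_j$ be the space of homogeneous cubics of degree at most $j$ in $y_2$. We show by induction that $\mathcal P_j\subset\mathcal I$ for $j=0,\dots,3$.

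Here \eqref{eq:Tcomp} gives $a_1Y_1f=-a_3Y_3f$, and hence
\[
  a_1^i\,Y_1^iY_3^{3-i}f=(-a_3)^i\,Y_3^3f,\qquad 0\le i\le3 .
\]
Taking $i=3$ shows that $a_1^3$ divides the quadratic form $Y_3^3f$, which must therefore vanish. So all four derivatives vanish, and $\mathcal P_0\subset\mathcal I$.

Suppose that $\mathcal P_j\subset\mathcal I$ with $j<3$, and let $p\in\mathcal P_j$. Since $\delta_{\be_2}p\in\mathcal P_j$, \eqref{eq:rotate} gives $\kappa_pT_{\be_2}[B_0]=0$. By \eqref{eq:TB0}, this forces $\kappa_p=0$. A second use of \eqref{eq:rotate} now gives $\delta_{\be_1}p\in\mathcal I$. Finally, $\delta_{\be_1}=y_3\partial_{y_2}-y_2\partial_{y_3}$, so $\mathcal P_{j+1}=\mathcal P_j+\delta_{\be_1}\mathcal P_j\subset\mathcal I$.
\end{proof}

\end{document}
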